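# Optimal Actuator Reserve for Open-Loop Invariant Stochastic Tubes: A Convex Formula up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under hard input constraints, the nominal input and the error feedback of a tube-based predictive controller compete for the same actuator. For any nominal input sequence, we determine up to an absolute constant the least worst-case probability of being outside a tube that a causal, possibly randomized, controller can guarantee. The plant is linear and Lyapunov stable. The tube consists of sublevel sets of a quadratic Lyapunov function and is invariant in open loop. The disturbances are independent and centered, with a known mean-square bound in the norm of the tube. The answer is an explicit function, jointly convex in the nominal inputs and the tube radii. No input margin is assumed. The constant is large, but independent of the plant, its dimensions and the horizon. For tubes of constant radius, we derive a convex predictive controller with closed-loop chance constraint guarantees.

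## I. Introduction

Stochastic tube-based Model Predictive Control (SMPC) optimizes a nominal trajectory and encloses the deviation from it in probabilistic reachable sets (PRS) [3]. When disturbances are unbounded and inputs are limited, the achievable PRS depend on how much authority the nominal input leaves to the feedback. The admissible nominal inputs depend in turn on the PRS, through the tightened state constraints. Karam, Tacchi-Bénard and Fiacchini point out this circular dependency in [1, Remark 3]. They break it by reserving a fixed fraction of the actuator range, and they suggest a scheduled reserve as a heuristic.

Other approaches also settle the allocation within a chosen family of controllers. The semialgebraic PRS of [2] are certified for a fixed gain and a fixed box of nominal inputs. The framework of [4] permits input-dependent PRS, but its construction uses open-loop contraction. Saturated disturbance feedback [5], [6] optimizes the nominal input together with a parameterized policy. Online gain selection [7] imposes input limits in probability. For Lyapunov stable plants, [8] obtains mean-square boundedness from bounded inputs applied over blocks of time. These works give sufficient conditions. To our knowledge, none determines how much reserve is necessary when the feedback is unrestricted.

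We answer this question for the ellipsoidal tubes of [1] and for the noise statistic that those tubes use, $\sigma^2=\mathrm{Tr}(PW)$. The contributions are as follows.

1. For a Lyapunov stable plant, an open-loop invariant tube and independent disturbances, the least risk over all randomized causal controllers equals $\min\{1,\Phi\}$ up to an absolute constant. The function $\Phi$ is explicit and jointly convex in the nominal inputs and the radii (Theorem 1). The nominal input may saturate at every step.
2. For a constant radius $r$, the least risk is of order $\min\{1,\sigma^2\tau/r^2\}$, where $\tau$ is the time that the spare authority needs to reduce any error from $2r$ to $r$. For i.i.d. noise of prescribed covariance $W$, the same holds with an additional gap $\mathrm{Tr}(PW)/\Lambda_{\min}(PW)$ (Corollary 1).
3. For a constant radius and suitable terminal ingredients, we give a recursively feasible SMPC scheme. Its reserve constraints admit every nominal input sequence that any controller could track at a risk smaller by a factor $O(\sqrt n)$. With exponentially many constraints in the state dimension $n$, this factor becomes absolute (Theorem 2).

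The main difficulty is that a fast correction may have to leave the tube. Corrections must therefore be improbable at each individual time, for every admissible noise law. Lemma 2 provides a randomized alarm with this property.

Several ingredients have precedents. The sum defining $\Phi$ has the form of the Hájek–Rényi bound [9], and block corrections appear in [8]. Acting only near a boundary is the principle of event-based control [10]. Randomization is used to make switching rare in online learning [11]. Our return-time estimate is a standard supermartingale argument, as in [12]. We do not use the refined contraction rate of [1, Props. 2–3], whose derivation replaces second moments conditioned on a region by unconditional ones.

Section II states the problem, and Section III proves the characterization. Section IV develops the predictive controller, and Section V gives two examples. The analysis of the alarm is deferred to the Appendix.

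### A. Notation

For a fixed $P\succ0$, we write $\langle a,e\rangle=a^\top Pe$, $\|e\|^2=e^\top Pe$ and $\|\mu\|_*^2=\mu^\top P^{-1}\mu$. The ellipsoid of radius $r$ is $\mathcal B(r)=\{e:\|e\|\le r\}$. We set $a_+=\max\{a,0\}$. The smallest eigenvalue is $\Lambda_{\min}$, and $\ominus$ is the Pontryagin difference.

## II. Problem Formulation

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U=[-1,1]^m .$$
A nominal input sequence $v=(v_k)_{k\ge0}$ in $\mathcal U$ generates $z_{k+1}=Az_k+Bv_k$ from $z_0=x_0$. The error $e_k=x_k-z_k$ satisfies
$$e_{k+1}=Ae_k+B(u_k-v_k)+w_k,\qquad e_0=0. \tag{1}$$
We denote its value before the latest disturbance by $\bar e_k=e_k-w_{k-1}$. A tube is given by positive radii $r=(r_k)_{k\ge1}$.

**Assumption 1 (Open-loop invariance).** For some $\lambda\in[0,1]$,
$$A^\top PA\preceq\lambda P,\qquad r_{k+1}\ge\sqrt\lambda\,r_k\quad\text{for all }k\ge1 .$$

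All tubes in [1] satisfy this assumption, since there $\lambda<1$ and the radii are nondecreasing. We call $(v,r)$ *admissible* if every $v_k\in\mathcal U$ and the radii satisfy Assumption 1. The admissible pairs form a convex set.

**Assumption 2 (Noise).** The $w_k$ are independent, with $\mathbb E[w_k]=0$ and $\mathbb E\|w_k\|^2\le\sigma^2$ for a known $\sigma>0$.

The laws may be unbounded and, as in [4], may vary with time. I.i.d. noise of covariance $W$ is included with $\sigma^2=\mathrm{Tr}(PW)$.

A *controller* chooses $u_k\in\mathcal U$ as a measurable function of $x_0,\dots,x_k$ and of a random seed independent of the noise. It knows $A,B,P,\sigma,v,r$, but not the noise law. Probabilities are taken over both the noise and the seed.

**Definition 1 (Least risk).** With the first supremum ranging over the noise laws of Assumption 2,
$$\varepsilon^*(v,r)=\inf_{\text{controllers}}\ \sup_{\text{laws}}\ \sup_{k\ge1}\ \Pr\{\|e_k\|>r_k\}.$$

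If $\varepsilon^*(v,r)<\varepsilon$, some controller makes the sets $\mathcal B(r_k)$ PRS at level $\varepsilon$. For a state constraint set $\mathcal X$, the tightening $z_k\in\mathcal X\ominus\mathcal B(r_k)$ then gives $\Pr\{x_k\in\mathcal X\}\ge1-\varepsilon$.

## III. Characterization of the Least Risk

### A. Recovery Radii

Let $1\le t\le k$. An error $e$ at time $t$ *can be steered* into a set at time $k$ if that set contains
$$A^{k-t}e+\sum_{i=t}^{k-1}A^{k-1-i}B(u_i-v_i)$$
for some $u_t,\dots,u_{k-1}\in\mathcal U$.

**Definition 2 (Recovery radius).** Let $\mathcal C_{t,k}$ be the closed convex set of errors at time $t$ that can be steered into $\mathcal B(r_k)$ at time $k$. Define
$$d_{t,k}=\sup\{d:\mathcal B(d)\subseteq\mathcal C_{t,k}\},\qquad 
\Phi(v,r)=\sup_{k\ge1}\ \sum_{t=1}^{k}\frac{\sigma^2}{d_{t,k}^2}. \tag{2}$$
Terms with $d_{t,k}=\infty$ are zero.

**Theorem 1.** *Under Assumptions 1 and 2, $\Phi$ is jointly convex on the set of admissible pairs. Every such pair satisfies*
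$$\frac1{40}\min\{1,\Phi(v,r)\}\ \le\ \varepsilon^*(v,r)\ \le\ \min\{1,\,C\,\Phi(v,r)\},$$
*where $C$ is an absolute constant.*

The proof gives $C=3\cdot10^8$, which we have not optimized. A smaller constant under a stronger hypothesis appears in Proposition 3.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) With $c_i=(A^{k-1-i}B)^\top\mu$,*
$$d_{t,k}=\inf_{\|(A^{k-t})^\top\mu\|_*=1}\Big[\,r_k\|\mu\|_*+\sum_{i=t}^{k-1}\big(\|c_i\|_1+c_i^\top v_i\big)\Big]. \tag{3}$$
*Consequently, $\Phi$ is jointly convex.*

*(b) We have $d_{k,k}=r_k$ and $d_{t,k}\ge r_k$. The ratio $d_{t,k}/r_t$ is nonincreasing in $t$, so $d_{t,k}\ge r_t$.*

*(c) If $d_{t,k}\ge2r_t$, an error of norm $\alpha r_t$ at time $t$ can be steered to norm at most $\max\{\alpha/2,\alpha-1\}\,r_k$ at time $k$.*

*Proof.* (a) The inclusion $\mathcal B(d)\subseteq\mathcal C_{t,k}$ is equivalent to
$$A^{k-t}\mathcal B(d)\subseteq\mathcal B(r_k)+\sum_{i=t}^{k-1}A^{k-1-i}B(v_i-\mathcal U).$$
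Comparing support functions gives (3). Thus $d_{t,k}$ is an infimum of affine functions of $(v,r)$, and it is positive by (b). Since $d\mapsto d^{-2}$ is convex and decreasing, every term in (2) is convex.

(b) The input $u_i=v_i$ increases neither $\|e\|$ nor the ratio of $\|e\|$ to the current radius. Applying it throughout gives $d_{t,k}\ge r_k$. Applying it at time $t$ gives $d_{t,k}/r_t\ge d_{t+1,k}/r_{t+1}$.

(c) Write $e=(\alpha/2)e'$ with $\|e'\|=2r_t$, and let $u'$ steer $e'$ into $\mathcal B(r_k)$. If $\alpha\le2$, use $v+(\alpha/2)(u'-v)$, which lies in $\mathcal U$ by convexity. If $\alpha>2$, use $u'$. The remainder $e-e'$ then evolves in open loop and contributes at most $(\alpha-2)r_k$. ∎

### B. A Lower Bound for All Controllers

**Proposition 1.** *Under Assumptions 1 and 2, $\varepsilon^*(v,r)\ge\frac14\big(1-\exp(-\Phi(v,r)/9)\big)$.*

*Proof.* Fix a controller with worst-case risk $p$, and fix $k$. If $d_{t,k}<\infty$, the support function of $\mathcal C_{t,k}$ attains its minimum $d_{t,k}$ on the unit sphere. Hence there is a unit vector $a_t$ with
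$$\mathcal C_{t,k}\subseteq\{e:\langle a_t,e\rangle\le d_{t,k}\}.$$
Set $q_t=\min\{1,\sigma^2/(9d_{t,k}^2)\}$. Independently for $1\le t\le k$, let $w_{t-1}$ equal $\pm3d_{t,k}a_t$ with probability $q_t/2$ each, and zero otherwise. Set later disturbances to zero. This law satisfies Assumption 2.

If $\|\bar e_t\|>r_t$, at least one of $\bar e_t\pm w_{t-1}$ lies outside $\mathcal B(r_t)$. Since $w_{t-1}$ is symmetric and independent of $\bar e_t$, it follows that $\Pr\{\|\bar e_t\|>r_t\}\le2p$.

For $q_t>0$, consider the events
$$E_t=\{\|\bar e_t\|\le r_t,\ \ w_{t-1}=3d_{t,k}a_t,\ \ w_t=\dots=w_{k-1}=0\}.$$
They are disjoint. On $E_t$ we have $\langle a_t,e_t\rangle\ge3d_{t,k}-r_t>d_{t,k}$, so $e_t\notin\mathcal C_{t,k}$. No further disturbance arrives, and therefore $\|e_k\|>r_k$. By causality and independence,
$$p\ \ge\ (1-2p)\sum_{t=1}^k\frac{q_t}2\prod_{i=t+1}^k(1-q_i)=\frac{1-2p}{2}\,\kappa,\qquad \kappa=1-\prod_{t=1}^k(1-q_t).$$
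As $\kappa\le1$, we obtain $p\ge\kappa/4$. Finally, $\kappa\ge1-\exp\big(-\sum_t\sigma^2/(9d_{t,k}^2)\big)$. Take the supremum over $k$. ∎

### C. A Controller with a Randomized Alarm

Introduce the normalized quantities
$$\eta_k=\frac{e_k}{r_k},\qquad s_k=\frac{\sigma^2}{r_k^2},\qquad \nu(t,k)=\sum_{i=t+1}^ks_i,\qquad Y_k=\min\{1,\|\eta_k\|^2\},$$
with $\eta_0=0$.

**Definition 3 (Maneuver).** A maneuver of budget $\delta$ is *available* at time $t$ if there is a $k>t$ with $\nu(t,k)\le\delta$ such that every error in $\mathcal B(r_t/2)$ can be steered into $\mathcal B(r_k/4)$ at time $k$.

To execute it when $\|\eta_t\|>1/2$, apply in open loop the inputs that steer $e_t/(2\|\eta_t\|)$. Selecting the inputs of least Euclidean norm makes this choice measurable. The error may leave the tube during the maneuver.

Without noise, the maneuver ends with normalized norm at most $\frac14+(\|\eta_t\|-\frac12)$. By Assumptions 1 and 2, the accumulated normalized noise has mean square at most $\nu(t,k)$. Conditionally on the history at time $t$, we thus have
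$$\big(\mathbb E\|\eta_k\|^2\big)^{1/2}\le\|\eta_t\|-\tfrac14+\sqrt\delta. \tag{4}$$

It remains to decide when to maneuver. A fixed threshold is vulnerable: the noise can accumulate probability just below it and push that probability across at one chosen time. We use a random threshold and compare it with a growing envelope of $Y_k$.

> **Algorithm 1 (Watch and recover).** Start at time $0$.
>
> 1. Begin a *watch* at the current time $t$. Draw a fresh threshold $\theta$ uniformly from $(1/2,1)$ and set $M_t=1/2$.
> 2. Apply the nominal input. At each subsequent time $k$, update
> $$M_k=Y_k+\sqrt{(M_{k-1}-Y_k)_+^2+28s_k}. \tag{5}$$
> At the first $k$ with $M_k\ge\theta$, raise an *alarm* and end the watch.
> 3. While the current error satisfies $\|\eta\|>1/2$, execute a complete maneuver. Then return to step 1.

The analysis uses only two properties of the input in step 2. It does not depend on the current threshold, and it satisfies
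$$\|\bar e_{k+1}\|/r_{k+1}\le\|\eta_k\|. \tag{6}$$
Any causal rule with these properties is allowed. The nominal input may also be chosen online, provided it is frozen during each maneuver.

**Lemma 2.** *Let Assumption 2 hold, and suppose $s_k\le1/64$ for all $k$. Then, for every $k\ge1$,*
$$\mathbb E\big[\|\eta_k\|^2\,\mathbf 1\{\text{alarm at }k\}\big]\le2\cdot10^5\,s_k .$$

*Proof.* See the Appendix.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that $s_k\le\delta\le1/64$ for all $k$, and that a maneuver of budget $\delta$ is available whenever Algorithm 1 requests one. Then, with $C_0=6\cdot10^7$,*
$$\Pr\{\|e_k\|>r_k\}\le C_0\,\delta\qquad\text{for all }k\ge1 .$$

*Proof.* Consider an alarm at time $t$. Let $\alpha_j$ be the normalized error norm after $j$ maneuvers, and let $L_t$ be the first $j\ge0$ with $\alpha_j\le1/2$. On $\{L_t>j\}$, inequality (4) and Minkowski's inequality give, conditionally on the history after $j$ maneuvers,
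$$\Big(\mathbb E\big(\alpha_{j+1}+\tfrac{j+1}8\big)^2\Big)^{1/2}\le\alpha_j-\tfrac14+\tfrac18+\tfrac{j+1}8=\alpha_j+\tfrac j8 .$$
Thus $(\alpha_j+j/8)^2$, stopped at $L_t$, is a supermartingale. The conditional mean of $L_t^2$ is therefore at most $64\|\eta_t\|^2$. Set $L_t=0$ when there is no alarm at $t$. Lemma 2 yields
$$\mathbb E[L_t^2]\le1.28\cdot10^7\,s_t. \tag{7}$$

During a watch and before its alarm, $Y_k\le M_k<1$, so the error is inside the tube. A violation at time $k$ therefore requires an alarm at some $t\le k$ whose step 3 is unfinished at time $k$. In that case $L_t\ge1$ and
$$\nu(t-1,k)=s_t+\nu(t,k)\le\delta+L_t\delta\le2L_t\delta .$$
Let $g(a)=\min\{1,4\delta^2/a^2\}$. By (7) and Markov's inequality,
$$\Pr\{\|e_k\|>r_k\}\le1.28\cdot10^7\sum_{t=1}^ks_t\,g\big(\nu(t-1,k)\big).$$
Since $g$ is nonincreasing, the sum is at most $\int_0^\infty g=4\delta$. ∎

*Proof of Theorem 1.* Convexity is Lemma 1(a). The lower bound follows from Proposition 1 and $1-\exp(-a/9)\ge\min\{1,a\}/10$.

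For the upper bound, take $C=5C_0$. We may assume $5\Phi\le1/64$, since the bound is otherwise trivial. As $d_{k,k}=r_k$, we have $s_k\le\Phi$ for all $k$.

Fix $t\ge1$. If $d_{t,j}<2r_t$, Lemma 1(b) gives $d_{i,j}<2r_i$ for $t\le i\le j$. Hence
$$\nu(t,j)\le4\Phi. \tag{8}$$
If $d_{t,j}<2r_t$ held for all $j\ge t$, then (8) would force $r_j\to\infty$, contradicting $d_{t,j}\ge r_j$. So there is a first $k>t$ with $d_{t,k}\ge2r_t$. Applying (8) to $j=k-1$ gives $\nu(t,k)\le5\Phi$.

By Lemma 1(c), a maneuver of budget $5\Phi$ is available at every $t\ge1$. Proposition 2 completes the proof. ∎

### D. Tubes of Constant Radius

For $r_k\equiv r$, define the *halving time*
$$\tau=\min\{T\ge1:\ d_{t,t+T}\ge2r\ \text{ for all }t\ge1\},$$
with $\tau=\infty$ if no such $T$ exists. For $W\succ0$, let $\varepsilon_W^*$ be the least risk when the noise is restricted to centered i.i.d. laws of covariance exactly $W$, as in [1].

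**Corollary 1.** *Let Assumptions 1 and 2 hold with a constant radius. Then*
$$\frac{\sigma^2\tau}{4r^2}\le\Phi(v,r)\le\frac{\pi^2}{6}\,\frac{\sigma^2\tau}{r^2}, \tag{9}$$
*and*
$$\frac1{90}\min\Big\{1,\frac{\Lambda_{\min}(PW)\,\tau}{r^2}\Big\}\le\varepsilon^*_W(v,r)\le2C\,\frac{\mathrm{Tr}(PW)\,\tau}{r^2}. \tag{10}$$

*Proof.* Let $T\le\tau$ be a positive integer. By the definition of $\tau$ and Lemma 1(b), there is a $k\ge T$ such that $d_{t,k}<2r$ for all $k-T<t\le k$. This gives the left side of (9). Repeated use of Lemma 1(c) gives $d_{t,k}\ge(1+\lfloor(k-t)/\tau\rfloor)r$, and summation gives the right side. The upper bound in (10) follows from Theorem 1.

For the lower bound, set $q=\min\{1,\Lambda_{\min}(PW)/(9r^2)\}$. Let each disturbance be $\mathcal N(0,W/q)$ with probability $q$, and zero otherwise. Its covariance is $W$. The Gaussian component has standard deviation at least $3r$ along every unit vector $a$, so $\Pr\{\langle a,w\rangle\ge3r\}\ge q/7$.

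Repeat the proof of Proposition 1 over $k-T<t\le k$, replacing the condition on $w_{t-1}$ in $E_t$ by $\langle a_t,w_{t-1}\rangle\ge3r$. On this event $\langle a_t,e_t\rangle\ge2r>d_{t,k}$. We obtain $p\ge(1-2p)\kappa/7$ with $\kappa=1-(1-q)^T$. Hence
$$p\ge\frac\kappa9\ge\frac1{90}\min\Big\{1,\frac{\Lambda_{\min}(PW)\,T}{r^2}\Big\}.$$
Take the supremum over $T\le\tau$. ∎

**Remark 1.** The Markov bound of [1] has the form $r^2=\sigma^2/(\varepsilon(1-\hat\lambda))$. Theorem 1 and (9) show that, for small $\varepsilon$, this form is correct up to an absolute constant when $1-\hat\lambda$ is replaced by $1/\tau$. The relevant contraction is measured at the amplitude of the tube, using all the authority left over a window of time.

When corrections can stay inside the tube, no alarm is needed.

**Proposition 3.** *Let Assumptions 1 and 2 hold with a constant radius. Suppose that, over each block $[jT,(j+1)T]$ with $j\ge1$, every error of norm $r$ can be steered into $\mathcal B(r/2)$ without leaving $\mathcal B(r)$. Then a deterministic controller achieves $\Pr\{\|e_k\|>r\}\le4\sigma^2T/r^2$ for all $k$.*

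*Proof.* Use $u=v$ on the first block. On each later block, apply the stated inputs, scaled as in Lemma 1(c). From normalized norm $\alpha$, the noise-free error stays at most $\alpha$ and ends at most $\psi(\alpha)=\max\{\alpha/2,\alpha-1/2\}$.

Set $\delta=\sigma^2T/r^2$ and $h_b(\alpha)=\min\{1,\alpha^2/b^2\}$ for $b\ge1$. The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(b+1/2)=b$. Hence $h_b(\psi(\alpha))\le h_{b+1/2}(\alpha)$. With $\alpha_j=\|\eta_{jT}\|$, Jensen's inequality gives
$$\mathbb E\,h_b(\alpha_{j+1})\le\mathbb E\,h_{b+1/2}(\alpha_j)+\delta/b^2 .$$
For $k$ in block $j$, iteration down to $\alpha_0=0$ yields
$$\Pr\{\|e_k\|>r\}\le\mathbb E\,h_1(\alpha_j)+\delta\le\delta\Big(1+\sum_{i\ge0}(1+i/2)^{-2}\Big)<4\delta. \qquad ∎$$

## IV. Stochastic MPC with Convex Reserve Constraints

### A. Reserve Constraints and State Initialization

Fix a polyhedron $\mathcal X$, a level $\varepsilon\in(0,1)$ and a radius $r$, and set
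$$T=\lfloor\varepsilon r^2/(C_0\sigma^2)\rfloor .$$
Choose a finite set $\mathcal G$ of test errors and a number $\chi\ge1$ such that
$$\mathcal B(r/2)\subseteq\mathrm{co}(\mathcal G)\subseteq\mathcal B(\chi r/2).$$
The $2n$ vertices of a cross-polytope give $\chi=\sqrt n$. A scaled $1/2$-net of the sphere gives $\chi=2$ with at most $5^n$ points.

Let $\mathcal V_T$ be the set of blocks $(v_0,\dots,v_{T-1})\in\mathcal U^T$ for which every $g\in\mathcal G$ admits inputs $u_i^g\in\mathcal U$ with
$$\Big\|A^Tg+\sum_{i=0}^{T-1}A^{T-1-i}B(u_i^g-v_i)\Big\|\le r/4. \tag{11}$$
Here $A^T$ is the $T$-th power of $A$. Conditions (11) are second-order cone constraints in $(v,u^g)$. As in parameterized tube MPC [13], convex combinations of the $u^g$ serve every error in $\mathrm{co}(\mathcal G)$.

We use the interpolated initialization of [14], [15] and the cost of [1]. With $z_{1|-1}=x_0$, the online problem is
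$$\begin{aligned}
\min\quad&\sum_{i=0}^{N-1}\ell(z_{i|k},v_{i|k})+V_f(z_{N|k})+\rho_k\xi_k^2\\
\text{s.t.}\quad&z_{0|k}=(1-\xi_k)x_k+\xi_kz_{1|k-1},\quad \xi_k\in[0,1],\quad v_{0|k}\in\mathcal U,\\
&z_{i+1|k}=Az_{i|k}+Bv_{i|k},\\
&z_{i|k}\in\mathcal X\ominus\mathcal B(r),\quad (v_{i|k},\dots,v_{i+T-1|k})\in\mathcal V_T,\qquad 1\le i<N,\\
&z_{N|k}\in\mathcal Z_f,\qquad v_{i|k}=K_fz_{i|k}\ \text{ for }i\ge N .
\end{aligned}\tag{12}$$

**Assumption 3 (Design conditions).** Write $A_f=A+BK_f$.

(a) $T\ge1$, and (12) is feasible at $k=0$.

(b) The forms $\ell$ and $V_f$ are positive definite and quadratic, with $V_f(A_fz)+\ell(z,K_fz)\le V_f(z)$. The weights $\rho_k>0$ are summable.

(c) The polytope $\mathcal Z_f\subseteq\mathcal X\ominus\mathcal B(r)$ is $A_f$-invariant, and $(K_fA_f^iz)_{i=0}^{T-1}\in\mathcal V_T$ for all $z\in\mathcal Z_f$.

Run Algorithm 1 on $e_k=x_k-z_{1|k-1}$. During a watch, solve (12), store the plan and apply $u_k=v_{0|k}$. During maneuvers, shift the stored plan without optimizing and apply the maneuver inputs, each maneuver lasting $T$ steps.

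### B. Closed-Loop Properties

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\mathcal J_0^*$ be the value of (12) at $k=0$.*

*(a) The scheme is feasible at all times and satisfies $u_k\in\mathcal U$. For every $k\ge1$, $\Pr\{x_k\in\mathcal X\}\ge1-\varepsilon$.*

*(b) Along every realization, $\sum_{k\ge0}\ell(z_{0|k},v_{0|k})\le\mathcal J_0^*+\sum_{k\ge1}\rho_k$. In particular, the nominal state and input converge to zero.*

*(c) Any nominal input sequence $v$ in $\mathcal U$ with $\varepsilon^*(v,r)\le\varepsilon/(640\,C_0\chi)$ satisfies $(v_t,\dots,v_{t+T-1})\in\mathcal V_T$ for all $t\ge1$. Hence $\mathcal J_0^*$ is at most the cost of any such sequence that meets the other constraints of (12).*

*Proof.* (a) By Assumption 3(c), the shifted plan with $\xi_k=1$ is feasible whatever the measured state. At each $k\ge1$, the next $T$ inputs of this plan lie in $\mathcal V_T$. A maneuver of budget $\delta=T\sigma^2/r^2\le\varepsilon/C_0$ is therefore available, and $s_k\le\delta\le1/64$. All applied inputs lie in $\mathcal U$.

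During a watch, $\bar e_{k+1}=\xi_kAe_k$, so (6) holds. Problem (12) does not involve the threshold. Proposition 2 gives $\Pr\{\|e_k\|>r\}\le\varepsilon$. Since $z_{1|k-1}\in\mathcal X\ominus\mathcal B(r)$, the chance constraint follows.

(b) Let $\mathcal J_k$ be the cost of the stored plan without the penalty on $\xi_k$. In both modes, comparison with the shifted plan gives
$$\mathcal J_{k+1}\le\mathcal J_k-\ell(z_{0|k},v_{0|k})+\rho_{k+1}.$$
Sum over $k$ and use the positive definiteness of $\ell$.

(c) Theorem 1 and (9) give $4\chi\tau\le\varepsilon r^2/(C_0\sigma^2)$. Each test error has norm at most $\chi r/2$. By Lemma 1(c), it can be steered into $\mathcal B(r/4)$ within at most $\chi/2+3\le4\chi$ windows of length $\tau$. Their total length is an integer, so it is at most $T$. Using $u=v$ for the remaining steps proves (11). ∎

## V. Examples

### A. Two Fully Saturated Nominal Inputs

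Take $n=m=1$, $A=a\in(0,1)$, $B=P=1$ and $\varepsilon<1/40$.

For $v_k\equiv1$, negative errors cannot be corrected. Thus $d_{t,k}=ra^{t-k}$ and $\Phi=\sigma^2/((1-a^2)r^2)$. By Theorem 1, every controller needs
$$r^2\ge\frac{\sigma^2}{40\,\varepsilon\,(1-a^2)} .$$

For $v_k=(-1)^k$, each pair of steps offers a correction of size $2$ in either direction. If $\sigma^2\le\varepsilon/2$, Proposition 3 applies with $T=2$ and shows that
$$r^2=8\sigma^2/\varepsilon$$
suffices.

Both sequences have $|v_k|=1$, yet the ratio of their best radii is unbounded as $a\to1$. No rule based on $|v_k|$ alone can therefore be accurate up to a constant.

### B. Corrections That Must Leave the Tube

Take $n=2$, $P=I$, $r=1$, $v=0$ and
$$A=\cos\gamma\begin{bmatrix}\cos\gamma&\sin\gamma\\-\sin\gamma&\cos\gamma\end{bmatrix},\qquad B=\begin{bmatrix}0\\b\end{bmatrix},\qquad 0<\gamma<\pi/2 .$$
For each $\gamma$, choose $b$ so large that $\mathcal B(2)$ can be steered to zero in two steps. Then $\tau\le2$. Given $\varepsilon\in(0,1)$, the choice $\sigma^2=\varepsilon/(4C)$ ensures $\varepsilon^*(v,r)<\varepsilon$.

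Now consider any feedback with $\|Ae_k+Bu_k\|\le\|e_k\|$. This includes every saturated gain that meets the vertex conditions of [1] for this $P$. Under $w_k\sim\mathcal N(0,\sigma^2I/2)$, we have $\mathbb E\|e_k\|^2\le k\sigma^2$. The matrix $A-I$ has norm $\sin\gamma$, so the first coordinate of $e_k$ differs from $\sum_{i<k}w_{i,1}$ by at most $\gamma\sigma k^{3/2}$ in mean absolute value.

Choose $k$ with $\Pr\{|\sum_{i<k}w_{i,1}|\le2\}\le\varepsilon/2$, and then $\gamma$ with $\gamma\sigma k^{3/2}\le\varepsilon/2$. Markov's inequality gives $\Pr\{\|e_k\|>1\}\ge1-\varepsilon$. Thus feedback laws that never increase the error norm cannot attain the bound of Theorem 1, whatever the constant.

## VI. Conclusion

For open-loop invariant ellipsoidal tubes and independent noise bounded in mean square, the choice of nominal inputs and radii is a convex problem up to an absolute factor in risk. The necessary reserve is the authority accumulated over windows of time in each direction, and it need not be present at any single step.

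The general constant is too large for direct numerical design, and the controller attaining it is randomized. Proposition 3 avoids both drawbacks under an extra hypothesis. Two cases remain open: tubes that shrink faster than the open-loop dynamics, and bounds for a prescribed covariance without the gap in (10).

## Appendix: Proof of Lemma 2

*Step 1: A scalar inequality.* Let $0<a\le4$, $\mathbb E[\zeta]\le s$ and $\mathbb E[\zeta^2]\le4s$. We claim that, for every real $x$,
$$\mathbb E\,\frac1{(x-\zeta)_+^2+a}\le\frac{1+7s/a}{x_+^2+a}. \tag{13}$$
Set $D(x)=x_+^2+a$, $h(x)=x_+/D(x)$ and $y=x-\zeta$. Since $D'$ is $2$-Lipschitz, $D(x)\le D(y)+2y_+\zeta+\zeta^2$. The function $h$ is Lipschitz with $h'\ge-1/(8a)$ almost everywhere, so $h(y)\zeta\le h(x)\zeta+\zeta^2/(8a)$. Therefore
$$\frac{D(x)}{D(y)}\le1+2h(x)\zeta+\frac{5\zeta^2}{4a}.$$
Taking expectations and using $0\le2h(x)\le a^{-1/2}\le2/a$ proves (13).

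*Step 2: The envelope during one watch.* Condition on the history up to the start $t$ of a watch, excluding its threshold. Continue step 2 of the algorithm indefinitely, ignoring the alarm. The resulting process is independent of $\theta$ and agrees with the actual process up to the alarm.

For $k>t$, write
$$H_k=(M_{k-1}-Y_k)_+,\qquad G_k=M_k-Y_k=\sqrt{H_k^2+28s_k}.$$
Set $G_t=M_t-Y_t$. A watch starts with $\|\eta_t\|\le1/2$, so $G_t\ge1/4$. We have
$$M_k-M_{k-1}=(Y_k-M_{k-1})_++(G_k-H_k). \tag{14}$$
In particular, $M$ is increasing. While $M_{k-1}<1$, we have $H_k\le1$, and the increment is at least $\sqrt{1+28s_k}-1\ge9s_k$. An alarm at time $k$ is thus possible only if
$$\nu(t,k-1)\le1/18. \tag{15}$$

Define $\zeta_k=Y_k-\min\{1,\|\bar e_k\|^2/r_k^2\}$. The map $\eta\mapsto\min\{1,\|\eta\|^2\}$ is $2$-Lipschitz, so $\zeta_k$ has conditional second moment at most $4s_k$. By Jensen's inequality, its conditional mean is at most $s_k$. Condition (6) gives $Y_k\le Y_{k-1}+\zeta_k$. Hence
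$$H_k\ge(G_{k-1}-\zeta_k)_+,\qquad (Y_k-M_{k-1})_+\le(\zeta_k-G_{k-1})_+\le\frac{\zeta_k^2}{4G_{k-1}}. \tag{16}$$

*Step 3: The gap is rarely small.* Fix $k>t$ satisfying (15), and fix $\beta\in(0,1]$. Set
$$a_i=\beta^2+28\sum_{j=i}^ks_j,\qquad t<i\le k+1 .$$
By (15), $a_i\le4$. For $t<i\le k$ we have $G_i^2+a_{i+1}=H_i^2+a_i$, so (13) and (16) give
$$\mathbb E\,\frac1{G_i^2+a_{i+1}}\le\Big(1+\frac{7s_i}{a_i}\Big)\,\mathbb E\,\frac1{G_{i-1}^2+a_i}.$$
Since $28s_i=a_i-a_{i+1}$, the prefactor is at most $(a_i/a_{i+1})^{1/4}$. The product telescopes:
$$\mathbb E\,\frac1{G_k^2+\beta^2}\le\frac{(a_{t+1}/\beta^2)^{1/4}}{1/16+a_{t+1}}\le\frac8{\sqrt\beta}.$$
For $\beta>1$, the left side is at most $\beta^{-2}$. Integrating over $\beta>0$ and using $\int_0^\infty(G^2+\beta^2)^{-1}d\beta=\pi/(2G)$, we obtain
$$\mathbb E[1/G_k]\le\frac2\pi(16+1)<11 .$$
The same bound holds at $k-1$, including the case $k-1=t$.

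We also have $G_k-H_k\le28s_k/G_k$. Equations (14) and (16) then yield $\mathbb E[M_k-M_{k-1}]\le11s_k+308s_k$. The alarm occurs at $k$ exactly when $M_{k-1}<\theta\le M_k$, and $\theta$ has density $2$. Thus, conditionally on the history at $t$,
$$\Pr\{\text{this watch raises its alarm at }k\}\le640\,s_k. \tag{17}$$
If (15) fails, this probability is zero.

*Step 4: Summing over watches.* Fix $k$. Partition the times $t<k$ that satisfy (15) according to the value of $\lfloor1280\,\nu(t,k-1)\rfloor$. This gives at most $72$ intervals $[t_1,t_2]$, each with $\nu(t_1,t_2)<1/1280$.

By (17), a watch starting in such an interval raises its alarm within that interval with conditional probability at most $1/2$. The next watch cannot start before this alarm. The expected number of watches starting in the interval is therefore at most $2$. Applying (17) once more,
$$\Pr\{\text{alarm at }k\}\le144\cdot640\,s_k=92160\,s_k .$$

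If an alarm occurs at $k$, then $\|\eta_{k-1}\|<1$. By (6), $\|\eta_k\|^2\le2+2\|w_{k-1}\|^2/r_k^2$. Consequently,
$$\mathbb E\big[\|\eta_k\|^2\,\mathbf 1\{\text{alarm at }k\}\big]\le2\cdot92160\,s_k+2s_k\le2\cdot10^5\,s_k. \qquad ∎$$

## References

[1] C. Karam, M. Tacchi-Bénard, and M. Fiacchini, "A stochastic tube-based MPC framework with hard input constraints," arXiv:2602.19867, 2026.

[2] C. Karam, M. Fiacchini, and M. Tacchi-Bénard, "Beyond ellipsoids: Semialgebraic tightening for chance constraints under actuator saturation," arXiv:2607.19639, 2026.

[3] L. Hewing and M. N. Zeilinger, "Stochastic model predictive control for linear systems using probabilistic reachable sets," in *Proc. IEEE CDC*, 2018.

[4] J. Köhler and M. N. Zeilinger, "Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise," arXiv:2407.13257, 2024.

[5] P. Hokayem, D. Chatterjee, and J. Lygeros, "On stochastic model predictive control with bounded control inputs," arXiv:0902.3944, 2009.

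[6] J. A. Paulson, E. A. Buehler, R. D. Braatz, and A. Mesbah, "Stochastic model predictive control with joint chance constraints," *Int. J. Control*, vol. 93, 2020.

[7] F. Marques Barbosa and J. Löfberg, "Stochastic model predictive control with online risk allocation and feedback gain selection," arXiv:2604.04602, 2026.

[8] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, and J. Lygeros, "Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[9] J. Hájek and A. Rényi, "Generalization of an inequality of Kolmogorov," *Acta Math. Acad. Sci. Hungar.*, vol. 6, 1955.

[10] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

[11] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

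[12] S. Aspandiiarov, R. Iasnogorodski, and M. Menshikov, "Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant," *Ann. Probab.*, vol. 24, 1996.

[13] S. V. Raković, B. Kouvaritakis, M. Cannon, C. Panos, and R. Findeisen, "Parameterized tube model predictive control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[14] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[15] H. Schlüter and F. Allgöwer, "Stochastic model predictive control using initial state optimization," in *Proc. MTNS*, 2022.
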